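# NESTED PIECEWISE-QUADRATIC APPROXIMATIONS AND THE COMPLEXITY OF MULTISTAGE CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic cuts stabilize the cutting plane method without a proximal center, which suggests using them to free nested decomposition from the curse of dimensionality. We determine how far this idea, or any other, can go. Consider $T$-stage stochastic programs with Lipschitz convex costs on bounded sets. For fixed $T$ and in every dimension, a nested method with one aggregated quadratic piece per stage finds an $\epsilon$-optimal first-stage decision with $O(\epsilon^{-2(T-1)})$ calls, or $O(\epsilon^{-(T-1)})$ under strong convexity. We prove that no randomized method has a smaller exponent if the dimension may grow polynomially with $1/\epsilon$. This holds when the calls are conditional samples, and also when the noise is stagewise independent and the calls are stage subproblems. In neither model is any method polynomial jointly in $T$, the dimension, and $1/\epsilon$. For explicit data we prove that approximating a multistage stochastic *linear* program within a constant is PSPACE-hard. This is so even with coefficients in $\{0,\pm1\}$ and with one independent fair coin per stage, entering only the right-hand side.

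**Key words.** nondifferentiable optimization, quadratic model, nested decomposition, stochastic programming, lower bounds, PSPACE-hardness

**AMS subject classifications.** 90C15, 90C25, 90C60, 68Q17

## 1. Introduction.

Our subject is the $T$-stage convex stochastic program

$$
F^*=\min_{x_1\in X_1}F(x_1),\qquad F(x_1)=\min\ \mathbb E\sum_{t=1}^T\Big(f_t(x_{t-1},x_t,\xi_t)+\frac\mu2\|x_t\|^2\Big).\tag{1.1}
$$

The inner minimum is over policies, in which $x_t\in X_t$ is a function of the history $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. We take $x_0=0$ and $\xi_1$ constant. The costs $f_t$ are convex and $M$-Lipschitz, the sets $X_t$ have radius at most $D$, and $0\le\mu\le M/D$. A method *attains accuracy* $\epsilon$ if its output $\hat x\in X_1$ satisfies $\mathbb E F(\hat x)-F^*\le\epsilon$.

The standard approaches to (1.1) are nested decomposition [5] and its sampled version, stochastic dual dynamic programming (SDDP) [15]. They run one cutting plane method at each stage, and inherit its instability. For stagewise independent noise, SDDP and its variants have bounds that are polynomial in $T$ when the state dimension is fixed, but exponential in that dimension [9, 11, 24]. The proximal term of bundle methods is not an obvious remedy, because a stage is visited from many incoming states and so has no natural stability center.

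Astorino, Frangioni, Gaudioso, and Gorgone [1] studied a model that does not need one. Its pieces are spherical quadratics, it need not lie below the objective everywhere, and it can be aggregated. They observed that it is "self-stabilized": with no proximal term it quickly solves two classical examples of cutting plane instability. This leads to the question of whether a decomposition method built on such pieces can be *both* dimension-free and polynomial in the number of stages. Dimension-free bounds for dual dynamic programming have recently appeared in [2, 3]. Without noise both goals are attainable, by applying the subgradient method to the whole trajectory.

With noise, Shapiro and Nemirovski [20] argued that multistage programs are intractable even at moderate accuracy. Their evidence was the number of scenarios used by sample average approximation, which grows like $\epsilon^{-2(T-1)}$ [19, 20]. Lan and Zhou [10] obtained this order with a nested stochastic approximation method, and $\epsilon^{-(T-1)}$ under strong convexity. However, the lower bounds known to us that are exponential in $T$ or in the dimension concern particular methods, namely sample average approximation [16, 19] and dual dynamic programming [24].

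On the computational side, two-stage programs with many random parameters are #P-hard [7, 8]. The PSPACE-hardness theorem of Dyer and Stougie [7] for multistage programs requires distributions that depend on the decisions. We know of no such theorem for the standard linear model, even for exact solution.

We answer the question in the negative, for all methods. Put

$$
Q=\frac{M^2}{\epsilon\,(\mu+\epsilon/D^2)}.\tag{1.2}
$$

In each of the two access models of section 2, with the dimension unrestricted, we show that the worst-case number of calls needed to attain accuracy $\epsilon$ lies between

$$
\Big\lfloor \frac{Q}{(30T)^5}\Big\rfloor^{T-1}\qquad\text{and}\qquad 2\,(16T^2Q+2)^{T-1}.\tag{1.3}
$$

The upper bound is achieved by the nested self-stabilized model. Its exponent is that of [10], and we claim no novelty for it. The lower bound is new, and its instances have dimension polynomial in $Q$. It shows that the growth observed in [20] belongs to the problem and not to the method.

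We then prove that explicit data do not remove the difficulty, unless P = PSPACE. Constant-accuracy approximation is PSPACE-hard for linear programs with stagewise independent, decision-independent noise.

The hard instances rest on two tools from theoretical computer science. One is Shamir's secret sharing [17], composed recursively as is common in query lower bounds (e.g., [4]). The other is the interactive proof for PSPACE [12, 18], in Shen's form [21]. Games against nature [14] and their inapproximability [6] are earlier links between this area and stochastic optimization, but they concern discrete decisions. Our observation is that these protocols need to remember only one field element chosen by the player, so that they survive convexification in polynomial dimension.

Section 2 describes the access models and the quadratic model, and section 3 analyzes the algorithm. Section 4 proves the lower bound in (1.3), and section 5 the hardness results. Section 6 lists what remains open.

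## 2. The nested piecewise-quadratic model.

Norms are Euclidean unless otherwise indicated.

*Assumption* 2.1. We have $T\ge2$ and $0\le\mu\le M/D$. Each $X_t$ is nonempty, compact, convex, and contained in the ball of radius $D$ about the origin. Each $\xi_t$ takes finitely many values. Each $f_t(\cdot,\cdot,\xi)$ is convex and $M$-Lipschitz on the whole space.

The sets and the parameters are known. Methods may randomize, and computation between calls is free. We consider two kinds of access.

- **(S) Sampling.** The costs are known, but the law of the process is not. A call takes a history $\xi_{[t]}$ and returns a draw of $\xi_{t+1}$ from its conditional law.
- **(O) Stage oracle.** The $\xi_t$ are independent with known laws, but the costs are unknown. A call takes $(t,x,\xi)$ with $x\in X_{t-1}$ and returns the germ of $f_t(\cdot,\cdot,\xi)$ along $\{x\}\times X_t$. Thus two costs give the same answer exactly when they agree on $U\times X_t$ for some neighborhood $U$ of $x$.

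One call in (O) suffices to minimize $f_t(x,\cdot,\xi)$ plus any model of the cost-to-go, and to differentiate the optimal value with respect to $x$. Hence (O) covers the usual forward and backward steps of SDDP, with or without regularization, and with cuts of any shape.

Following [1], we use pieces $q_k=\ell_k+\rho\|\cdot\|^2/2$, with $\ell_k$ affine. We give all pieces the same curvature $\rho>0$, so that aggregation is just convex combination:

$$
\bar q_0=\frac\rho2\|\cdot\|^2,\qquad \bar q_k=(1-\lambda_k)\bar q_{k-1}+\lambda_kq_k,\qquad\lambda_k=\frac2{k+1}.\tag{2.1}
$$

Then $\bar q_K=\sum_{k=1}^K\omega_kq_k$, where $\omega_k=2k/(K(K+1))$. The following quantitative form of self-stabilization is the usual dual averaging estimate (cf. [23]).

**LEMMA 2.2.** *Let $\phi$ be convex and continuous on a compact convex set $X$, and let the slopes of $\ell_1,\dots,\ell_K$ have norm at most $M$. If $y_k$ minimizes $\phi+\bar q_{k-1}$ over $X$ for each $k$, then*

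$$
\min_X(\phi+\bar q_K)\ \ge\ \sum_{k=1}^K\omega_k(\phi+q_k)(y_k)-\frac{8M^2}{\rho K}.
$$

*Proof.* Let $v_k=\min_X(\phi+\bar q_k)$. Strong convexity gives $(\phi+\bar q_{k-1})(y)\ge v_{k-1}+\rho\|y-y_k\|^2/2$ on $X$. The difference $\bar q_k-\bar q_{k-1}$ is affine, with slope of norm at most $2M\lambda_k$. Therefore

$$
v_k\ge(1-\lambda_k)v_{k-1}+\lambda_k(\phi+q_k)(y_k)-2M^2\lambda_k^2/\rho .
$$

Multiplying by $k(k+1)/2$ makes the last term at most $4M^2/\rho$ in absolute value. Now sum over $k$ and divide by $K(K+1)/2$. □

## 3. The algorithm.

Set

$$
\rho=\mu+\frac{\epsilon}{TD^2},\qquad K=\lceil16T^2Q\rceil+1,\qquad\delta=\frac{8M^2}{\rho K}\le\frac{\epsilon}{2T}.
$$

The procedure $\mathrm{Cut}(t,x,\xi_{[t]})$ returns an affine function of the incoming state.

**Step 1.** Set $\bar q=\bar q_0$. If $t=T$, go to Step 3.

**Step 2.** For $k=1,\dots,K$, do the following. Let $y_k$ minimize $f_t(x,\cdot,\xi_t)+\bar q$ over $X_t$. Draw $\xi_{t+1}$ given $\xi_{[t]}$ and set $\ell_k=\mathrm{Cut}(t+1,y_k,\xi_{[t+1]})$. Aggregate $q_k$ into $\bar q$ by (2.1).

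**Step 3.** Return an affine minorant $\ell$, exact at $x$, of the convex function

$$
x'\mapsto\min\{f_t(x',y,\xi_t)+\bar q(y):y\in X_t\}.
$$

The algorithm executes $\mathrm{Cut}(1,0,\xi_1)$ and outputs $\hat x=\sum_k\omega_ky_k$, formed from the first-stage iterates. There is no stability center and no descent test.

### 3.1. Accuracy of the cuts.

Let $F_\rho$ be the function $F$ with $\mu$ replaced by $\rho$. Its value functions satisfy

$$
V_t(x,\xi_{[t]})=\min_{y\in X_t}\Big\{f_t(x,y,\xi_t)+\frac\rho2\|y\|^2+W_t(y,\xi_{[t]})\Big\},
$$

where $W_T=0$ and $W_t(y,\xi_{[t]})=\mathbb E[V_{t+1}(y,\xi_{[t+1]})\mid\xi_{[t]}]$. We fix $t$, $x$, and $\xi_{[t]}$, suppress the history, and write $\Phi(y)$ for the expression in braces.

**LEMMA 3.1.** *The slope of the returned function $\ell$ has norm at most $M$. Moreover,*

$$
\mathbb E\,\ell(x')\le V_t(x')\quad\text{for all }x',\qquad\mathbb E\,\ell(x)\ge V_t(x)-(T-t)\delta.
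$$

*For $t<T$ one also has $\mathbb E\sum_k\omega_k\Phi(y_k)\le\mathbb E\,\ell(x)+(T-t)\delta$.*

*Proof.* The function in Step 3 is $M$-Lipschitz, which bounds the slope. For $t=T$ that function is $V_T$, and the claims follow.

Let $t<T$ and argue by backward induction. Conditionally on everything preceding the $k$th draw, $\ell_k(y)$ has mean at most $W_t(y)$ for each fixed $y$. Likewise, $\ell_k(y_k)$ has conditional mean at least $W_t(y_k)-(T-t-1)\delta$. The first fact gives

$$
\mathbb E\,\ell(x')\le\min_{y\in X_t}\{f_t(x',y,\xi_t)+\mathbb E\,\bar q_K(y)\}\le V_t(x').
$$

The second fact and Lemma 2.2 give the last claim. That claim implies the remaining one, because $\Phi\ge V_t(x)$ on $X_t$. □

### 3.2. Global convergence.

**THEOREM 3.2.** *Under Assumption 2.1, the algorithm attains accuracy $\epsilon$ with at most $2(16T^2Q+2)^{T-1}$ calls, in model* (S) *as well as in model* (O).

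*Proof.* At $t=1$ we have $\Phi=F_\rho$. Convexity and Lemma 3.1 give $\mathbb EF_\rho(\hat x)\le\min F_\rho+\epsilon/2$. Since $F\le F_\rho\le F+\epsilon/2$, the accuracy follows. Each execution of Cut accounts for at most one call, and there are $\sum_{t=1}^TK^{t-1}\le2K^{T-1}$ executions. □

The algorithm discards its cuts whenever it leaves a node of the scenario tree. Under stagewise independence this looks wasteful, since cuts could be shared among nodes as in SDDP. The next section shows that sharing cannot improve the worst-case exponent.

## 4. Lower bounds.

Fix an integer $m\ge1$ and a prime $b$ with $2Tm\le b\le4Tm$, which exists by Bertrand's postulate. Let $\mathbb F$ be the field with $b$ elements, and let $\Sigma$ be the set of polynomials over $\mathbb F$ of degree less than $m$. Write $\operatorname{top}(\sigma)$ for the coefficient of degree $m-1$ in $\sigma\in\Sigma$. Two distinct members of $\Sigma$ agree on at most a fraction

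$$
\beta=(m-1)/b\le1/(2T)
$$

of $\mathbb F$.

### 4.1. Hiding a label in the scenario tree.

A *sharing of depth $d$* assigns a label $a(w)\in\mathbb F$ to each word $w$ over $\mathbb F$ of length at most $d$, subject to the following rule. For each $w$ of length less than $d$ there is $\sigma_w\in\Sigma$ with

$$
a(w,c)=\sigma_w(c)\quad\text{for all }c\in\mathbb F,\qquad a(w)=\operatorname{top}(\sigma_w).\tag{4.1}
$$

Sharings form a vector space over $\mathbb F$. The empty word is the *root*, and the words of length $d$ are the *leaves*.

**LEMMA 4.1.** *For every set $S$ of fewer than $m^d$ leaves, there is a sharing that has root label $1$ and vanishes on $S$.*

*Proof.* For $d=0$ the set $S$ is empty and the claim is clear. For $d\ge1$, call $c\in\mathbb F$ *heavy* if at least $m^{d-1}$ words of $S$ begin with $c$. At most $m-1$ elements are heavy, so some monic $\sigma$ of degree $m-1$ vanishes on all of them.

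Label the subtree below each heavy $c$ by zero. Below any other $c$, use $\sigma(c)$ times a sharing of depth $d-1$ that has root label $1$ and vanishes on the part of $S$ in that subtree. Such a sharing exists by induction. Finally, give the root the label $1$. □

### 4.2. The instances.

Fix a sharing of depth $T-1$ whose root label is $0$ or $1$. Put $s(0)=-1$ and $s(1)=1$, and let $s^*$ be the value of $s$ at the root label. Let $c_2,\dots,c_T$ be independent and uniform on $\mathbb F$, with $c_t$ observed at stage $t$. Put $w_t=(c_2,\dots,c_t)$, so that $w_1$ is the root.

We first build normalized instances, with a modulus $\mu_0\in[0,1/T]$ in place of $\mu$. At each stage $t<T$ the decision includes a vector $u_t$ in the unit ball of $\mathbb R^{\mathbb F\times\mathbb F}$. Stage 1 also has a scalar $z\in[-1,1]$, and $X_T=\{0\}$. With the notation

$$
u[\sigma]=\frac1b\sum_{c\in\mathbb F}u(c,\sigma(c)),
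$$

define the costs

$$
\begin{aligned}
g_1&=\max\{\,u_1[\sigma]-s(\operatorname{top}(\sigma))\,z\ :\ \sigma\in\Sigma,\ \operatorname{top}(\sigma)\in\{0,1\}\,\},\\
g_t&=\max\{\,u_t[\sigma]-u_{t-1}(c_t,\operatorname{top}(\sigma))\ :\ \sigma\in\Sigma\,\},\qquad 1<t<T,\\
g_T&=-u_{T-1}(c_T,a(w_T)).
\end{aligned}\tag{4.2}
$$

Only $g_T$ depends on the sharing.

The *instance for* (S) has $f_t=g_t$. Its noise is $\xi_t=c_t$ for $1<t<T$, and $\xi_T=(c_T,a(w_T))$. As functions of the decisions and the noise, its costs do not depend on the sharing. Each sample reveals at most one leaf label.

**LEMMA 4.2.** *For the instance for* (S), *$F(z,u_1)\ge-s^*z$ on $X_1$. If $\theta>0$ satisfies $16b\theta^2\le1$ and $16\mu_0Tb\theta\le1$, then $F^*\le-\theta/2$.*

*Proof.* Consider any policy. Bound $g_t$ from below by choosing $\sigma=\sigma_{w_t}$ in (4.2). By (4.1),

$$
\mathbb E\,[\,u_t(c_{t+1},a(w_{t+1}))\mid w_t\,]=u_t[\sigma_{w_t}].
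$$

The expected sum of these lower bounds therefore telescopes to $-s^*z$. The quadratic terms are nonnegative, so the first claim follows.

For the second claim, put $\theta_t=2\theta(1-\beta)^{-t}$. Then $\theta_t\le4\theta$ for $t<T$. Take $z=s^*\theta$, and let $u_t$ be $\theta_t$ times the indicator of the graph of $\sigma_{w_t}$. This policy is feasible, because $\|u_t\|^2\le16b\theta^2\le1$. It satisfies $u_t[\sigma_{w_t}]=\theta_t$, while $u_t[\sigma]\le\beta\theta_t$ for every other $\sigma$.

In $g_1$, the piece of the true polynomial equals $\theta_1-\theta$. Every other piece is at most $\beta\theta_1+\theta=\theta_1-\theta$. In $g_t$ with $1<t<T$, the true piece equals $\theta_t-\theta_{t-1}$. Every other piece is at most $\beta\theta_t=\theta_t-\theta_{t-1}$. Finally, $g_T=-\theta_{T-1}$.

Thus $\sum_tg_t=-\theta$ in every scenario. The quadratic terms add at most $8\mu_0Tb\theta^2\le\theta/2$. □

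The point of (4.2) is that passing information through a stage costs only the factor $1-\beta$. The total loss over $T$ stages is therefore bounded.

In the *instance for* (O) the noise is just $\xi_t=c_t$, and the history is stored in the state. For $1<t<T$ the decision also includes $h_t=(h_{t,2},\dots,h_{t,t})$, where each $h_{t,j}$ lies in the unit simplex of $\mathbb R^{\mathbb F}$. We let $h_1$ be empty. For a word $w=(c'_2,\dots,c'_t)$, put

$$
e(h_t,w)=\sum_{j=2}^t\big(1-h_{t,j}(c'_j)\big).
$$

The costs are $f_1=g_1$ and

$$
\begin{aligned}
f_t&=g_t+6\eta_t-\frac{\mu_0}2(t-1),\qquad\eta_t=1-h_{t,t}(c_t)+\sum_{j=2}^{t-1}\|h_{t,j}-h_{t-1,j}\|_\infty,\qquad1<t<T,\\
f_T&=\max\Big\{-1,\ \max_{w\in\mathbb F^{T-2}}\big[-u_{T-1}(c_T,a(w,c_T))-5\,e(h_{T-1},w)\big]\Big\}.
\end{aligned}\tag{4.3}
$$

For a fixed incoming state, each full stage cost is a maximum of spherical quadratics of equal curvature, as in the model of [1].

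**LEMMA 4.3.** *The conclusions of Lemma 4.2 hold for the instance for* (O). *Moreover, the answer to any call is determined by the label of at most one leaf, and this leaf is determined by the call.*

*Proof.* Consider any policy and any scenario. Put $e_t=e(h_t,w_t)$ and $\eta=\sum_t\eta_t$. Since $e_1=0$, $e_t\le e_{t-1}+\eta_t$, and $\eta_t\ge0$, we have $e_t\le\eta$ for all $t$. Furthermore,

$$
\frac{\mu_0}2\|h_t\|^2\ge\frac{\mu_0}2\sum_jh_{t,j}(c_j)^2\ge\frac{\mu_0}2(t-1)-\mu_0e_t,\qquad f_T\ge g_T-5e_{T-1}.
$$

Hence the total cost is at least $\sum_tg_t+(6-\mu_0T-5)\eta\ge\sum_tg_t$. The first part of the proof of Lemma 4.2 now applies.

Next, extend the policy of that proof by letting $h_{t,j}$ be the vertex of the simplex indexed by $c_j$. Then $\eta_t=0$, and the constants in (4.3) cancel the quadratic terms in $h_t$. In $f_T$ the word $w_{T-1}$ gives $-\theta_{T-1}\ge-1$, and every other word gives at most $-5$. The cost is therefore unchanged.

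Only $f_T$ depends on the sharing. At a point $(u,h)\in X_{T-1}$, the piece of a word $w$ with $e(h,w)>2/5$ is strictly below $-1$, whatever its label. Such pieces are inactive in a neighborhood of the point. At most one word has $e(h,w)\le2/5$, because each of its letters must carry weight at least $3/5$ in the corresponding component of $h$. □

In both instances the sets have radius at most $\sqrt T$, and the decisions have dimension at most $2b^2$. The costs are convex, and their affine pieces have slopes of norm at most $\sqrt{2+72T}\le9\sqrt T$.

### 4.3. The bound.

**THEOREM 4.4.** *Let $T\ge2$, $M,D,\epsilon>0$, and $0\le\mu\le M/D$, and suppose that $m=\lfloor Q/(30T)^5\rfloor\ge1$. In each of the models* (S) *and* (O), *no randomized method making fewer than $m^{T-1}$ calls attains accuracy $\epsilon$ on all instances satisfying Assumption 2.1. This remains true for instances of dimension at most $32T^2m^2$ in which each node of the scenario tree has at most $4Tm$ children.*

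*Proof.* Take the instances of section 4.2 with $\mu_0=\mu D/(MT)\le1/T$. Dilate the variables by $D/(9T^{3/2})$ and multiply the costs by $MD/(81T^2)$. The result is $M$-Lipschitz, has radius at most $D$, and has modulus $\mu$. Accuracy $\epsilon$ corresponds to the normalized accuracy

$$
\epsilon_0=81T^2\epsilon/(MD).
$$

By (1.2), we have $\epsilon_0^2\le81^2T^4/Q$ and $\mu_0T\epsilon_0\le81T^2/Q$. Also $b\le4Q/(30^5T^4)$. It follows that $\theta=5\epsilon_0$ satisfies both conditions of Lemma 4.2.

Draw the root label uniformly from $\{0,1\}$, and then draw a sharing uniformly among those with this root label. The two classes of sharings have equal size, by Lemma 4.1 with $S$ empty.

Fix the internal randomness of the method and, in model (S), the letters $c_t$ drawn by the sampler. The method is then a deterministic procedure that adaptively reads fewer than $m^{T-1}$ leaf labels.

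Consider one possible run, which reads a set $S$ of leaves. The sharings that produce this run are exactly those taking the observed values on $S$. Adding the sharing given by Lemma 4.1 maps those with root label $0$ bijectively onto those with root label $1$. Hence the output is independent of $s^*$.

Its component $\hat z$ therefore satisfies $s^*\hat z\le0$ with probability at least $1/2$. On this event, Lemmas 4.2 and 4.3 give $F(\hat x)-F^*\ge\theta/2$. The expected error, averaged over the sharings, is thus at least $\theta/4>\epsilon_0$. It exceeds $\epsilon_0$ for at least one sharing. □

Together with Theorem 3.2, this proves (1.3). We record two special cases.

**COROLLARY 4.5.** *The following hold in both models.*

(i) *Fix $T,M,D,\mu$, and let the dimension be unrestricted. As $\epsilon\to0$, the optimal number of calls is $\Theta(\epsilon^{-2(T-1)})$ if $\mu=0$, and $\Theta(\epsilon^{-(T-1)})$ if $\mu>0$.*

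(ii) *For $M=D=1$, $\mu=0$, and $\epsilon=\frac12(30T)^{-5/2}$, at least $4^{T-1}$ calls are necessary. This holds already in dimension $512T^2$, with at most $16T$ children per node.*

## 5. Explicit instances.

Theorem 4.4 limits methods through their access to the data. We now suppose that all the data are given, and consider the linear program

$$
\max\ \mathbb E[\gamma^\top x_T]\quad\text{s.t.}\quad A_tx_t+B_tx_{t-1}\le a_t+\xi_ta_t',\qquad0\le x_t\le1,\qquad t=1,\dots,T.\tag{5.1}
$$

Here $x_0=0$, $\xi_1=0$, the variables $\xi_2,\dots,\xi_T$ are independent and uniform on $\{0,1\}$, and $x_t$ is a function of $\xi_{[t]}$.

Call (5.1) *elementary* if two conditions hold. All its data lie in $\{0,\pm1\}$. Each stage is feasible for both values of the coin and for every incoming state in the unit cube.

### 5.1. Flows on arcs opened by coins.

Consider a network with node layers $L_1=\{0,1\},L_2,\dots,L_T$ and a target $o\in L_T$. For $t\ge2$, the arcs in $E_t$ go from $L_{t-1}$ to $L_t$. Each arc of $E_t$ is either always open, or open exactly when one specified coin $\xi_i$, with $2\le i\le t$, has a specified value.

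At stage $t$, a walker who has seen $\xi_{[t]}$ either crosses an open arc of $E_t$ or gives up. Let $U_t(v)\in[0,1]$ be the largest conditional probability, given $\xi_{[t]}$, of reaching $o$ from $v\in L_t$. Thus $U_T$ is the indicator of $o$, and

$$
U_{t-1}(v)=\mathbb E[\hat U_t(v)\mid\xi_{[t-1]}].
$$

Here $\hat U_t(v)$ is the largest value $U_t(v')$ over the open arcs $(v,v')\in E_t$, or $0$ if there are none.

We relax the walk to a flow, in the spirit of the linear programming formulation of Markov decision processes [13]. The first stage chooses $\mathrm{in}_1(0),\mathrm{in}_1(1)\ge0$ with sum at most $1$. Stage $t\ge2$ chooses arc flows $z_t(e)\in[0,1]$ and copies $h_{t,2},\dots,h_{t,t}\in[0,1]$ of the coins, subject to

$$
\begin{gathered}
h_{t,t}=\xi_t,\qquad h_{t,i}=h_{t-1,i}\quad(2\le i<t),\qquad\mathrm{out}_t(v)\le\mathrm{in}_{t-1}(v)\quad(v\in L_{t-1}),\\
z_t(e)\le h_{t,i}\ \text{ if $e$ requires }\xi_i=1,\qquad z_t(e)\le1-h_{t,i}\ \text{ if $e$ requires }\xi_i=0.
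\end{gathered}\tag{5.2}
$$

The symbols $\mathrm{out}_t$ and $\mathrm{in}_t$ denote the sums of $z_t$ over outgoing and incoming arcs. The reward is $\mathrm{in}_T(o)$.

This program is elementary, since $z_t=0$ is always allowed. Each strategy of the walker gives a feasible policy whose expected reward is the probability of reaching $o$.

The converse is proved next, in a form that also yields an exact penalty. Let $\mathrm{viol}_t\ge0$ be the largest violation of a constraint in (5.2). Let $\Lambda$ be the number of nodes plus twice the number of arcs.

**LEMMA 5.1.** *Every nonanticipative policy with values in the unit cubes, feasible for* (5.2) *or not, satisfies*

$$
\mathbb E\,\mathrm{in}_T(o)\le U_1(0)\,\mathrm{in}_1(0)+U_1(1)\,\mathrm{in}_1(1)+\Lambda\,\mathbb E\sum_{t\ge2}\mathrm{viol}_t .
$$

*Proof.* Put $\eta=\sum_t\mathrm{viol}_t$. Then $|h_{t,i}-\xi_i|\le\eta$, so a closed arc carries flow at most $2\eta$. Consequently,

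$$
\begin{aligned}
\sum_{v'\in L_t}U_t(v')\,\mathrm{in}_t(v')&\le\sum_{v\in L_{t-1}}\hat U_t(v)\,\mathrm{out}_t(v)+2|E_t|\eta\\
&\le\sum_{v\in L_{t-1}}\hat U_t(v)\,\mathrm{in}_{t-1}(v)+(|L_{t-1}|+2|E_t|)\,\eta .
\end{aligned}
$$

Since $\mathrm{in}_{t-1}$ is determined by $\xi_{[t-1]}$, we may replace $\hat U_t$ by $U_{t-1}$ after taking expectations. Summing over $t$ proves the claim. □

### 5.2. Encoding a quantified formula.

Deciding the truth of a closed quantified Boolean formula with at most three variables per clause is PSPACE-complete [22]. The next lemma implements the protocol of [18, 21] in a network. We keep all degrees at most two, so that the possible messages can be listed in polynomial time.

**LEMMA 5.2.** *From such a formula, with truth value $\chi\in\{0,1\}$, one can construct in polynomial time a network with $U_1(\chi)=1$ and $U_1(1-\chi)\le1/10$.*

*Proof.* Let the formula have $J$ variables and $P$ clauses, and put $N=(P+J)(J+1)$. Let $\mathbb F$ now be a field with $b=2^k$ elements, where $20N\le b<40N$. Its arithmetic tables can be computed in polynomial time.

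*The polynomials.* For a polynomial $\phi$ in $r_1,\dots,r_J$ and an index $j$, let $\phi_0$ and $\phi_1$ be its restrictions to $r_j=0$ and $r_j=1$. We use four operations, each attached to an index $j$:

- the *clause* operation $\phi\mapsto\tilde C\phi$, where $\tilde C$ is the multilinear polynomial that agrees with the clause $C$ on Boolean points, and $j$ indexes a variable of $C$;
- the *universal* operation $\phi\mapsto\phi_0\phi_1$;
- the *existential* operation $\phi\mapsto1-(1-\phi_0)(1-\phi_1)$;
- the *linearization* $\phi\mapsto(1-r_j)\phi_0+r_j\phi_1$.

Start from the constant $1$. Apply the clause operations, and then the quantifier operations from the innermost quantifier outward. After each of these, linearize all $J$ variables.

Linearization preserves values at Boolean points and does not raise the degree in any other variable. Hence every polynomial produced has degree at most two in each variable, and the last one is the constant $\chi$.

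Number the polynomials in reverse order as $\phi^1=\chi,\dots,\phi^{N+1}=1$. Let $j_i$ be the index of the operation that turns $\phi^{i+1}$ into $\phi^i$. For $r\in\mathbb F^J$, let $\sigma_{i,r}$ be $\phi^{i+1}$ viewed as a polynomial in variable $j_i$, with the other variables fixed at $r$. Inspection of the four operations shows that

$$
\phi^i(r)=\tau_i(\sigma_{i,r},r).\tag{5.3}
$$

Here $\tau_i$ is an explicit map that reads at most three coordinates of $r$. For example, a clause operation has $\tau_i(\sigma,r)=\tilde C(r)\,\sigma(r_{j_i})$. The polynomials $\phi^i$ are used only in the analysis and are never computed.

*The game.* The player starts with $r=0$ and a *claim* $a\in\{0,1\}$. In round $i=1,\dots,N$, the player chooses a univariate polynomial $\sigma$ of degree at most two with $\tau_i(\sigma,r)=a$. The coordinate $r_{j_i}$ is then replaced by a fresh uniform element $c\in\mathbb F$, and the claim is replaced by $\sigma(c)$. The player wins if the final claim is $1$.

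Call the claim *correct* at the start of round $i$ if $a=\phi^i(r)$. Winning means that the claim is correct after round $N$.

By (5.3), a correct claim is kept correct by choosing $\sigma_{i,r}$. An incorrect claim forces $\sigma\ne\sigma_{i,r}$, and it then becomes correct with probability at most $2/b$. So the player can win surely from $\chi$, and wins with probability at most $2N/b\le1/10$ from $1-\chi$.

*The network.* Each round is represented by at most $4k+2$ layers of arcs.

1. Always open arcs lead from the node of claim $a$ to the nodes $(a,\sigma)$.
2. At most $3k$ layers read, one bit at a time, the coordinates of $r$ needed by $\tau_i$. The nodes record $a$, $\sigma$, and the bits read so far. Each bit is either an initial zero or an earlier coin at a known position. It is read by one always open arc in the first case, and by two arcs with opposite requirements in the second.
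3. If the recorded data satisfy $\tau_i(\sigma,r)=a$, an always open arc leads to a node that records only $\sigma$. Otherwise there is no arc.
4. The next $k$ layers read the coins of their own stages, which form $c$. The last of these layers leads to the node of claim $\sigma(c)$.

The target is the final claim $1$. Each layer has at most $b^7$ nodes. Apart from giving up, the walker's only choice in a round is $\sigma$, and it is made before the coins forming $c$ are seen. The walk is therefore equivalent to the game. □

### 5.3. Hardness.

**THEOREM 5.3.** *Each of the following tasks is PSPACE-hard.*

(a) *For an elementary program* (5.1), *distinguish optimal value $1$ from optimal value at most $1/10$.*

(b) *For an elementary program* (5.1), *compute a first-stage decision whose value is within $1/3$ of the optimum.*

(c) *Compute $x_1\in X_1$ with $F(x_1)-F^*\le1/3$ for a program* (1.1) *of the following kind. It satisfies Assumption 2.1, its noise consists of independent fair coins, each $f_t$ is an explicitly listed maximum of affine functions, and $M$, $D$, and $1/\mu$ are polynomially bounded in the input size.*

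*Proof.* Use the program (5.2) for the network of Lemma 5.2.

For (a), add the constraint $\mathrm{in}_1(0)\le0$. If $\chi=1$, the walker's strategy earns $1$, and Lemma 5.1 shows that no policy earns more. If $\chi=0$, Lemma 5.1 bounds the optimal value by $1/10$.

For (b), omit that constraint, so that the optimal value is $1$. By Lemma 5.1, a first-stage decision with $\mathrm{in}_1(\chi)\le\mathrm{in}_1(1-\chi)$ has value at most $1/2+1/20=0.55$. Any decision within $1/3$ of the optimum therefore has its larger component at $\chi$, and so reveals $\chi$.

For (c), let $X_1$ be the first-stage triangle and let the other $X_t$ be the unit cubes. Set $f_1=0$ and $f_t=\Lambda\,\mathrm{viol}_t$ for $t\ge2$, and subtract $\mathrm{in}_T(o)$ from $f_T$. If $n$ is the total number of variables over all stages, take $D=\sqrt n$ and $\mu=1/(10n)$. The costs have a polynomially bounded Lipschitz constant $M\ge1$, so Assumption 2.1 holds.

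The quadratic terms total at most $1/20$, whence $F^*\le-0.95$. By Lemma 5.1, $F(x_1)\ge-0.55$ whenever $\mathrm{in}_1(\chi)\le\mathrm{in}_1(1-\chi)$. The conclusion follows as in (b). □

Part (c) rules out, unless P = PSPACE, a deterministic algorithm that is polynomial in the input size and in $Q$, however it uses the data.

The obstruction also concerns the *size* of a good policy, and not only the time needed to find one. Recall that MA is the class of problems having polynomial-size certificates that can be checked in randomized polynomial time.

**COROLLARY 5.4.** *Suppose that every elementary program has a feasible policy, within $1/3$ of the optimum, whose rational decisions are computed from the observed coins by Boolean circuits of size bounded by a fixed polynomial in the input size. Then* PSPACE = MA.

*Proof.* Use the circuits as a certificate for the instance in Theorem 5.3(a). The verifier simulates them on independently drawn scenarios, and records reward zero whenever a constraint is violated.

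If $\chi=1$, some certificate has mean recorded reward at least $2/3$. Now let $\chi=0$. Any certificate can be turned into a feasible policy by switching, at the first violation, to zero flow and correct copies of the coins. This policy earns exactly the recorded reward, whose mean is therefore at most $1/10$.

A constant number of scenarios distinguishes the two cases with bounded error. Hence PSPACE $\subseteq$ MA, and the reverse inclusion is standard. □

In particular, unless these classes coincide, near-optimal policies cannot always be obtained from bundles of polynomial encoding length whose stage problems are solvable in polynomial time. This holds whether the pieces are linear, quadratic, or of any other form.

## 6. Concluding remarks.

The self-stabilization observed in [1] can be nested, and the resulting method has a dimension-free bound with the optimal exponent. That exponent is $T-1$ in the parameter $Q$. In models (S) and (O) it cannot be lowered in high dimension by sharing cuts, by richer second-order information, or by any other device. With explicit data, constant accuracy is already PSPACE-hard for linear programs driven by independent coins.

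Several questions remain. The bases of the two bounds in (1.3) differ by a factor of order $T^7$, which we have not tried to reduce. Our oracle lower bound uses dimension of order $T^2m^2$, so it does not determine the exact tradeoff between dimension and horizon when the dimension is small. It also does not determine the exponent for smooth costs. Finally, all our results concern the worst case. They leave room for structural conditions under which quadratic models with shared cuts are provably efficient.

## REFERENCES

[1] A. Astorino, A. Frangioni, M. Gaudioso, and E. Gorgone, *Piecewise-quadratic approximations in convex numerical optimization*, SIAM J. Optim., 21 (2011), pp. 1418–1438.

[2] P. Barros and V. Guigues, *Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations*, arXiv:2606.10161, 2026.

[3] P. Barros, V. Guigues, J. Liang, and R. Monteiro, *Dimension-free complexity guarantees for dual dynamic programming*, arXiv:2606.10203, 2026.

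[4] E. Bernstein and U. Vazirani, *Quantum complexity theory*, SIAM J. Comput., 26 (1997), pp. 1411–1473.

[5] J. R. Birge, *Decomposition and partitioning methods for multistage stochastic linear programs*, Oper. Res., 33 (1985), pp. 989–1007.

[6] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, *Random debaters and the hardness of approximating stochastic functions*, SIAM J. Comput., 26 (1997), pp. 369–400.

[7] M. Dyer and L. Stougie, *Computational complexity of stochastic programming problems*, Math. Program., 106 (2006), pp. 423–432.

[8] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, *A comment on "Computational complexity of stochastic programming problems"*, Math. Program., 159 (2016), pp. 557–569.

[9] G. Lan, *Complexity of stochastic dual dynamic programming*, Math. Program., 191 (2022), pp. 717–754.

[10] G. Lan and Z. Zhou, *Dynamic stochastic approximation for multi-stage stochastic optimization*, Math. Program., 187 (2021), pp. 487–532.

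[11] V. Leclère, *SDDP has polynomial iteration complexity in the horizon*, arXiv:2610.12713, 2026.

[12] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, *Algebraic methods for interactive proof systems*, J. ACM, 39 (1992), pp. 859–868.

[13] A. S. Manne, *Linear programming and sequential decisions*, Management Sci., 6 (1960), pp. 259–267.

[14] C. H. Papadimitriou, *Games against nature*, J. Comput. System Sci., 31 (1985), pp. 288–301.

[15] M. V. F. Pereira and L. M. V. G. Pinto, *Multi-stage stochastic optimization applied to energy planning*, Math. Programming, 52 (1991), pp. 359–375.

[16] M. M. C. R. Reaiche, *A note on sample complexity of multistage stochastic programs*, Oper. Res. Lett., 44 (2016), pp. 430–435.

[17] A. Shamir, *How to share a secret*, Comm. ACM, 22 (1979), pp. 612–613.

[18] A. Shamir, *IP = PSPACE*, J. ACM, 39 (1992), pp. 869–877.

[19] A. Shapiro, *On complexity of multistage stochastic programs*, Oper. Res. Lett., 34 (2006), pp. 1–8.

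[20] A. Shapiro and A. Nemirovski, *On complexity of stochastic programming problems*, in Continuous Optimization, Springer, New York, 2005, pp. 111–146.

[21] A. Shen, *IP = PSPACE: Simplified proof*, J. ACM, 39 (1992), pp. 878–880.

[22] L. J. Stockmeyer and A. R. Meyer, *Word problems requiring exponential time*, in Proceedings of the 5th ACM Symposium on Theory of Computing, 1973, pp. 1–9.

[23] L. Xiao, *Dual averaging methods for regularized stochastic learning and online optimization*, J. Mach. Learn. Res., 11 (2010), pp. 2543–2596.

[24] S. Zhang and X. A. Sun, *Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization*, Math. Program., 196 (2022), pp. 935–985.
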